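\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leb}{\mathrm{Leb}}
\def\qed{~\rule{2mm}{2mm}}

\begin{document}

\title{The Price of the Guo--Lynch--Romano Conditions \\ for FDR Control: Sharp Power Bounds for \\ Graphically Structured Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Lynch and Romano (2018) turn a procedure controlling the per-family error rate (PFER) into one controlling the false discovery rate (FDR), subject to three conditions. We study how much power this approach can deliver with the best possible PFER procedure, for independent $p$-values and nonrandomized procedures. A finite-sample bound shows that, at level $\alpha$, it cannot reliably make many rejections when a random fraction of the $p$-values somewhat larger than $\alpha$ looks like pure noise. We then consider a regular tree of growing depth with one path of false null hypotheses, whose $p$-values have a fixed non-increasing density. We find the exact limit of the best power among procedures that meet the conditions and respect the tree. For normal statistics on a binary tree with $\alpha=0.05$, this limit is below $0.001$ for means up to $4.5$ and below one for means up to $7.15$. FDR control alone allows power tending to one from mean $1.18$ onward. Finally, we consider recovering an ancestor-closed set of known size in an arbitrary directed acyclic graph, from normal statistics whose common nonzero mean tends to infinity. Multiplying the sample size by any constant above $1/\alpha$ compensates for the conditions, and $1/\alpha$ cannot be replaced by a smaller number.
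\end{abstract}

\noindent KEY WORDS: DAG, false discovery rate, hierarchical testing, lower bound, multiple testing, per-family error rate.

\section{Introduction}

When hypotheses are arranged in a graph, the false null hypotheses often lie close together, and a testing procedure can use this to find effects too weak to be found one at a time. Proving that such a procedure controls the false discovery rate (FDR) can be hard. Guo, Lynch and Romano (2018), henceforth GLR, offered a general solution. One designs a base procedure controlling the per-family error rate (PFER), checks three conditions C1--C3, and runs the base procedure at a self-consistent level. They call the result a GELS procedure. The BH procedure (Benjamini and Hochberg, 1995), its weighted and adaptive versions, and GLR's two procedures for directed acyclic graphs (DAGs) all arise in this way. In this paper, we ask how far these procedures can be improved by a better choice of base procedure.

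There are now many FDR controlling procedures for trees and DAGs; see Yekutieli (2008), Lynch and Guo (2016), Ramdas et al. (2019), Katsevich et al. (2023), and Bogomolov and Nandi (2025). Among general approaches, self-consistency (Blanchard and Roquain, 2008) is known not to be necessary for FDR control, and Xu et al. (2025) uniformly improve several self-consistent procedures through their e-closure principle. These comparisons concern particular procedures. The lower bounds of Arias-Castro and Chen (2017) and Rabinovich et al. (2020) concern the tradeoff between false discoveries and false non-discoveries. For the familywise error rate, Bowers et al. (2026) identify the best depth-dependent cutoffs for top-down testing on a regular tree. We know of no earlier bound separating all procedures that satisfy C1--C3 from those that merely control the FDR.

We prove such bounds for nonrandomized procedures and independent $p$-values. Theorem \ref{T_SUB} is a finite-sample bound that needs no graph. Theorem \ref{T_TREE} gives the exact limiting power of the best structure-preserving procedure satisfying C1--C3 when the false null hypotheses form one path in a deep regular tree. Theorem \ref{T_FREE} shows that FDR control alone permits much more. In the normal model, Theorems \ref{T_DAG} and \ref{T_WIDE} show that the worst-case cost of the conditions over all DAGs, for recovering a set of known size whose common mean tends to infinity, is a factor $1/\alpha$ in sample size. In the example attaining this factor, the better procedure simply tests from the top down with one fixed critical constant. The bounds in Theorems \ref{T_SUB}, \ref{T_TREE} and \ref{T_WIDE} also cover e-closure procedures whose local e-values use only the $p$-values in the corresponding intersection.

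The reason for the loss is as follows. Condition C1 bounds the number of errors by a monotone function of the $p$-values. It therefore protects against non-null $p$-values chosen after the null ones have been seen. Now regard a fraction $\eta>\alpha$ of the hypotheses as null. If their $p$-values look like noise even when the signal is present, then a typical null sample can be completed to a data set on which the procedure makes its usual discoveries. A fraction $\eta$ of these would be false, which the conditions do not allow.

Two earlier works are closest to our argument. The adversarial view of non-null $p$-values is that of Su (2018), building on Dwork et al. (2021); they use it to bound the FDR, whereas we use it to bound power. The path model is that of Arias-Castro et al. (2008), who showed that the threshold for detecting a path of normal means in a binary tree is $\sqrt{2\log 2}$.

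Section 2 sets out the notation and the conditions. Section 3 gives the general bound, Section 4 treats trees, and Section 5 treats arbitrary DAGs. Section 6 concludes, and Section 7 contains the proofs.

\section{Preliminaries}

Let $H_1,\dots,H_m$ have $p$-values $P=(P_1,\dots,P_m)$, write $[m]=\{1,\dots,m\}$, and fix $\alpha\in(0,1)$. A \emph{configuration} is a set $I\subseteq[m]$ of true null hypotheses, together with a law under which the $P_i$ are independent and $\Pr(P_i\le u)\le u$ for $i\in I$ and $u\in[0,1]$. As in GLR, any set $I$ is allowed.

A \emph{procedure} is a measurable map $p\mapsto\cR(p)\subseteq[m]$, so procedures are nonrandomized. Put
\[
R=|\cR|,\qquad \FDP_I(p)=\frac{|\cR(p)\cap I|}{|\cR(p)|\vee1}.
\]
The procedure \emph{controls the FDR} if $E\{\FDP_I(P)\}\le\alpha$ in every configuration. On a DAG, it is \emph{hierarchical} if $\cR(p)$ is always ancestor-closed, that is, contains the parents of each of its members. Monotonicity in $p$ is always coordinatewise.

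A \emph{base procedure} rejects a set $B(\beta,p)$ at each level $\beta>0$, with $|B(\beta,p)|$ non-decreasing in $\beta$. Its GELS procedure computes the largest $r\in[m]$ with $|B(r\alpha,p)|\ge r$ and rejects $B(r\alpha,p)$. This set has exactly $r$ elements (GLR, Remark 3.1). If there is no such $r$, nothing is rejected.

\begin{definition}\label{D_CERT} \emph{(Certified Procedure).}
A procedure is certified if it is the GELS procedure of a base procedure with the following property. In every configuration there are finitely many functions $L_j(\beta,p)\ge0$, each taking at most one nonzero value for fixed $\beta$, such that:
\begin{itemize}
\item[\bf C1:] Each $L_j$ is non-increasing in $p$, and $|B(\beta,P)\cap I|\le\sum_jL_j(\beta,P)$ almost surely.
\item[\bf C2:] $E\{L_j(\beta,P)\}\le c_j\beta$ for all $\beta>0$, where $c_j\ge 0$ and $\sum_jc_j\le1$.
\item[\bf C3:] For each bounded non-decreasing $\psi$, $E\{\psi(P)\mid L_j(\beta,P)>0\}$ is non-decreasing in $\beta$ on the set of levels where it is defined.
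\end{itemize}
\end{definition}

These are the conditions of Theorem 3.1 of GLR, specialized to the FDR. The proof of that theorem also uses that $R$ is non-increasing in $p$. Our bounds on power do not need this property. Every certified procedure that we construct has it, and we verify FDR control directly.

\begin{remark}\rm
The base procedure may depend on $\alpha$, the graph and the alternative, and it need not itself be monotone in $p$. Some conditions are needed for our question to have content. Indeed, any FDR controlling procedure $\cR$ is the GELS procedure of the base procedure that rejects $\cR$ when $\alpha R\le\beta$ and nothing otherwise, and this base procedure has PFER at most $\beta$.\qed
\end{remark}

In the \emph{normal model}, $P_i=1-\Phi(X_i)$, where the $X_i$ are independent, standard normal for true null hypotheses and $N(\mu,1)$ for false ones, with $\mu>0$. When $X_i$ is a standardized sample mean, $\mu^2$ is proportional to the sample size.

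\section{A General Bound}

For $I\subseteq[m]$ and $0<\gamma\le1$, define
\[
E_I(\gamma)=\Big\{u\in[0,1]^I:\ \Leb\{w\in[0,1]^{[m]\setminus I}:\FDP_I(u,w)\ge\gamma\}>0\Big\},
\]
where $\Leb$ is Lebesgue measure (a unit mass in dimension zero). This is the set of null $p$-values that can be completed so as to make the false discovery proportion at least $\gamma$. By Fubini's theorem, if $P$ has a density, then almost surely
\begin{equation}\label{E_COMPLETE}
\FDP_I(P)\ge\gamma\ \Longrightarrow\ P_I\in E_I(\gamma),\qquad\text{simultaneously for all }I.
\end{equation}

\begin{definition} \emph{(Guarded Procedure).}
A procedure is guarded at $I$ if $\Leb(E_I(\gamma))\le\alpha/\gamma$ for all $0<\gamma\le1$. It is guarded if this holds for every $I$.
\end{definition}

\begin{lemma}\label{L_GUARD}
Every certified procedure is guarded. For it to be guarded at $I$, conditions C1--C3 are needed only in the normal model with null set $I$.
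\end{lemma}

\begin{remark}\label{R_OTHER}\rm
Three other kinds of procedures are guarded.
\begin{itemize}
\item[(a)] Procedures obtained by e-closure (Xu et al., 2025) from e-values $e_I$ that depend only on $p_I$. They satisfy $\FDP_I(p)\le\alpha e_I(p_I)$, and Markov's inequality applies.
\item[(b)] Procedures that control the FDR whenever the null $p$-values are independent and uniform, however the others depend on them. To see this, when $P_I\in E_I(\gamma)$, draw the other $p$-values uniformly from $\{w:\FDP_I(P_I,w)\ge\gamma\}$.
\item[(c)] Procedures whose rejected $p$-values are all at most $\alpha R/m$. Their $\FDP_I$ is at most $\alpha$ divided by the Simes $p$-value of $p_I$ (Su, 2018, Section 2.1), which is uniform under $\Leb$.\qed
\end{itemize}
\end{remark}

An \emph{$\eta$-sample} of a set includes each of its elements independently with probability $\eta$.

\begin{theorem}\label{T_SUB}
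Let $\theta$ be a random parameter with finitely many values, and suppose that given $\theta$ the $p$-values are independent and have densities. Let $U$ be uniform on $[0,1]^m$, and let $I$ be an $\eta$-sample of $[m]$ independent of $(\theta,P,U)$. Let $\Delta$ be the total variation distance between the laws of $(I,P_I)$ and $(I,U_I)$. Then for every guarded procedure, $0<\epsilon<\eta\le1$ and $r\ge1$,
\[
E\big\{\Pr(R\ge r\mid\theta)^\eta\big\}\le\frac{\alpha}{\eta-\epsilon}+\Delta+(1+2\epsilon^2r)e^{-2\epsilon^2r}.
\]
\end{theorem}

Thus, if $\Delta\to0$ and $r\to\infty$ with $\eta$ fixed, then $\min_\theta\Pr(R\ge r\mid\theta)\le(\alpha/\eta)^{1/\eta}+o(1)$.

\begin{exmp}\rm (Disjoint Groups).
In the normal model with fixed $\mu$, take $N=\lceil e^{bs}\rceil$ groups of $s$ hypotheses, where $b>0$ is fixed and $s\to\infty$. The false null hypotheses form one uniformly chosen group $\theta$. The largest group sum identifies $\theta$ once $\mu^2>2b$.

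The likelihood ratio of $(I,P_I)$ is an average of $N$ independent terms $\Lambda_k$, one per group. Truncating each at $N^c$ and bounding the variance gives $\Delta\le\Pr(\Lambda_\theta>N^c)+N^{(c-1)/2}$. Since $s^{-1}\log\Lambda_\theta\to\eta\mu^2/2$ in probability, $\Delta\to0$ whenever $\eta\mu^2<2b$. Hence, if $\mu^2<2b/\alpha$, the number of rejections of a guarded procedure cannot tend to infinity in probability.\qed
\end{exmp}

To show that our bounds are attained, we use the following way of building certified procedures. It is a monotone form of the domination argument behind e-closure.

\begin{lemma}\label{L_BUILD}
Suppose that $R(p)$ is non-increasing and takes only the values $0$ and $r_0$. Suppose that in every configuration $\FDP_I\le M$, where $M(p)$ is non-increasing, takes finitely many values and has $E\{M(P)\}\le\alpha$. Then the procedure is certified and controls the FDR.
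\end{lemma}

\section{Testing Hypotheses with a Tree Structure}

Consider the complete $d$-ary tree, $d\ge2$, with its root removed. There are $d^j$ hypotheses at depth $j$, for $j=1,\dots,h$. A \emph{path} is the set of $h$ nodes formed by a leaf and its ancestors. The false null hypotheses form a uniformly chosen path $S$. Given $S$, the $p$-values are independent, uniform off $S$, and have a non-increasing density $f$ on $S$. We write $F$ for the distribution function of $f$. Let $T=|\cR\cap S|$. The \emph{power} is $E(T)/h$. In this section $d$, $f$ and $\alpha$ are fixed, and $h\to\infty$.

For an integrable function $g\ge0$ on $(0,1)$, put $K(g)=\int g\log(g/\int g)$, with $K(0)=0$. Then $K(g)\ge0$ and $K(cg)=cK(g)$ for $c>0$. Also, $K(f)$ is the Kullback--Leibler divergence of the alternative from the null. Define
\begin{equation}\label{E_ETA}
\eta_*=\sup\Big\{\int g:\ 0\le g\le f,\ K(g)\le\log d\Big\}\in(0,1].
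\end{equation}
Informally, $\eta_*$ is the largest fraction of the path that can be shown to an observer without giving the path away. Finally, let
\begin{equation}\label{E_PI}
\pi_*=\min\Big\{1,\inf_{0<\eta\le\eta_*}(\alpha/\eta)^{1/\eta}\Big\}=
\begin{cases}
1&\text{if }\eta_*\le\alpha,\\
(\alpha/\eta_*)^{1/\eta_*}&\text{if }\alpha\le\eta_*\le e\alpha,\\
e^{-1/(e\alpha)}&\text{if }\eta_*\ge e\alpha.
\end{cases}
\end{equation}

\begin{theorem}\label{T_TREE}
The supremum of the power over certified hierarchical procedures converges to $\pi_*$. More precisely:
\begin{itemize}
\item[(i)] Every sequence of guarded procedures satisfies $\limsup\Pr(T\ge r_h)\le\pi_*$ whenever $r_h/h\to1$. If the procedures are hierarchical, this holds whenever $r_h\to\infty$.
\item[(ii)] There are certified, hierarchical, FDR controlling procedures whose power tends to $\pi_*$.
\end{itemize}
\end{theorem}

In particular, certified procedures, hierarchical or not, can have power tending to one if and only if $\eta_*\le\alpha$.

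\begin{remark}\rm
When $\eta_*>\alpha$, the procedures in (ii) pad the path with many other hypotheses and reject only on an event of probability about $\pi_*$. They show that the bound is exact and are not meant for use. For $\alpha=0.05$, $\pi_*$ is about $0.38$ at $\eta_*=1/19$, about $0.013$ at $\eta_*=1/15$, and about $0.00064$ for $\eta_*\ge e\alpha$.\qed
\end{remark}

Without C1--C3, the threshold is set by $K(f)$ itself.

\begin{theorem}\label{T_FREE}
If $K(f)>\log d$ and $f(1-)<\alpha$, there are hierarchical FDR controlling procedures whose power tends to one. If $K(f)<\log d$, no FDR controlling procedures have power tending to one.
\end{theorem}

For $0<\eta<1$, let $\kappa_\eta=\phi(\Phi^{-1}(\eta))/\eta$, where $\phi$ is the standard normal density.

\begin{corollary}\label{C_NORMAL}
In the normal model, the following hold.
\begin{itemize}
\item[(i)] If $\mu^2>2\log d$, hierarchical FDR controlling procedures can have power tending to one.
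\item[(ii)] For $0<\eta<1$, we have $\eta_*\ge\eta$ whenever
\begin{equation}\label{E_NORMAL}
\eta\min\big\{\mu^2/2,\ \mu^2/2-\kappa_\eta\mu+\log(1/\eta)\big\}\le\log d.
\end{equation}
If this inequality is strict at $\eta=\alpha$, and in particular if $\mu^2<(2\log d)/\alpha$, then $\pi_*<1$.
\item[(iii)] If $\mu\ge\kappa_\alpha+\sqrt{(2\log d)/\alpha}$, then $\pi_*=1$.
\end{itemize}
\end{corollary}

\begin{exmp}\rm (The Binary Tree).
Let $d=2$ and $\alpha=0.05$, so that $\kappa_\alpha\approx2.0627$ and $\kappa_{e\alpha}\approx1.605$. FDR control allows power tending to one for $\mu\ge1.18$. Taking $\eta=e\alpha$ in (\ref{E_NORMAL}) gives $\pi_*=e^{-1/(e\alpha)}\approx0.00064$ for all $\mu\le4.5$. Taking $\eta=\alpha$ gives $\pi_*<1$ for all $\mu\le7.15$, while (iii) gives $\pi_*=1$ for $\mu\ge7.33$. The conditions thus multiply the sample size needed for full power by more than $36$.\qed
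\end{exmp}

Call a base procedure \emph{monotone} if lowering $p$-values never removes a rejection at a fixed level. The base procedures of GLR's DAG GELS and DAG BH procedures are monotone, and they remain so under any change of critical constants. For such procedures no fixed signal strength suffices.

\begin{proposition}\label{P_MONO}
Suppose the base procedure is monotone and has PFER at most $\beta$ at every level $\beta$, in every configuration. Then its GELS procedure satisfies $E(T\ind{R\le h^2})=o(h)$, for every fixed $f$. If it also controls the FDR, its power is at most $\alpha+o(1)$.
\end{proposition}

\section{Testing on a Directed Acyclic Graph - The Worst Case}

We now show that, for strong normal signals, no graph makes the cost worse than $1/\alpha$. Consider a sequence of DAGs, each with a nonempty family $\mathcal S$ of ancestor-closed sets of a common size $s\ge1$. The graph, $\mathcal S$, $s$ and $\mu$ may all vary along the sequence. A procedure \emph{recovers $\mathcal S$ at mean $\mu$} if
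\[
\max_{S\in\mathcal S}E_S|\cR\,\triangle\,S|/s\to0,
\]
where $E_S$ refers to the normal model with false null set $S$, and $\triangle$ is symmetric difference.

\begin{theorem}\label{T_DAG}
Suppose that $\mu\to\infty$ and that some procedure, with or without error control, recovers $\mathcal S$ at mean $\mu$. Then for every fixed $c>1/\alpha$, a certified, hierarchical, FDR controlling procedure recovers $\mathcal S$ at mean $\sqrt c\,\mu$.
\end{theorem}

For the converse we return to the tree, but now allow $d$ to depend on $h$. The \emph{top-down procedure with constant $t$} rejects a node if its own $p$-value and those of all its ancestors are at most $t$. It is a Bonferroni version of the hierarchical procedure of Yekutieli (2008).

\begin{theorem}\label{T_WIDE}
Let $\mathcal S$ be the family of paths in the tree of Section 4. Let $h\to\infty$ and $\mu^2=2\rho\log d$, with $\rho>0$ fixed.
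\begin{itemize}
\item[(i)] If $\rho<1/\alpha$, no guarded procedure recovers $\mathcal S$. This remains true if the procedure is only required to be guarded at those sets $I$ that contain all descendants of their members.
\item[(ii)] The top-down procedure controls the FDR whenever $t\le\alpha/(2d)$. If $\rho>1$ and $\log h=o(\log d)$, then with $t=\alpha/(2d\log d)$ it recovers $\mathcal S$.
\end{itemize}
Consequently, Theorem \ref{T_DAG} fails for every $0<c<1/\alpha$.
\end{theorem}

\begin{remark}\rm
The top-down procedure is monotone in the $p$-values, so the factor $1/\alpha$ is not a cost of monotonicity. By (i), it is also not removed by assuming, as in gene ontology, that the descendants of a true null hypothesis are true.\qed
\end{remark}

\section{Conclusion}

Under independence, conditions C1--C3 give more protection than FDR control requires, and we have measured what this protection costs. On a deep regular tree with one non-null path, the best limiting power of certified hierarchical procedures is given by (\ref{E_PI}). For recovery of strong normal signals of known size on a general DAG, the worst-case cost is a factor $1/\alpha$ in sample size. No choice of base procedure avoids this loss, and neither do the methods in Remark \ref{R_OTHER}.

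Apart from Theorem \ref{T_SUB}, our bounds on power are asymptotic, and they do not quantify the loss on a particular graph of moderate depth. The procedures attaining them are tuned to $f$ or to $\mathcal S$. We have not determined the best limiting power of non-hierarchical certified procedures when $\eta_*>\alpha$, beyond showing that it cannot be one.

\section{Proofs}

In each construction, the error bounds are uniform over configurations and hold from some point of the sequence onward. Before that point the procedure rejects nothing. Ties are broken by a fixed ordering, and $f$ is extended to $[0,1]$ by its one-sided limits.

\subsection{Proof of Lemma \ref{L_GUARD}}

Fix $I$ and $\gamma$, and consider the normal model with null set $I$ and integer mean $\mu$. Let $L=\sum_jL_j$, which may depend on $\mu$. Let $\tilde R(p)$ be the largest $r\in[m]$ with $L(r\alpha,p)\ge\gamma r$, or $0$ if there is none. By C1, $\tilde R$ is non-increasing.

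We apply to $\tilde R$ the telescoping argument of Benjamini and Yekutieli (2001) and GLR. Fix $j$, and let $r_1<\dots<r_k$ be those $r\in[m]$ for which $A_r=\{L_j(r\alpha,P)>0\}$ has positive probability. By C3, for $i<k$,
\[
\Pr(\tilde R=r_i\mid A_{r_i})\le\Pr(\tilde R\ge r_i\mid A_{r_i})-\Pr(\tilde R\ge r_{i+1}\mid A_{r_{i+1}}).
\]
Hence $\sum_{i\le k}\Pr(\tilde R=r_i\mid A_{r_i})\le1$. Since $L_j(r\alpha,P)$ is constant on $A_r$, C2 gives
\[
\sum_{r=1}^m\frac{E[L_j(r\alpha,P)\ind{\tilde R=r}]}{r}
=\sum_{i\le k}\frac{E\{L_j(r_i\alpha,P)\}}{r_i}\Pr(\tilde R=r_i\mid A_{r_i})\le c_j\alpha.
\]
Summing over $j$ yields $\gamma\Pr(\tilde R\ge1)\le\alpha$.

The law of $P$ is equivalent to Lebesgue measure. Thus, outside one Lebesgue null set, the inequality in C1 holds for all integer $\mu$ and all $\beta\in\{\alpha,\dots,m\alpha\}$. For almost every $u\in E_I(\gamma)$, there is therefore a $w$ with positive coordinates such that $(u,w)$ is outside that null set and $\FDP_I(u,w)\ge\gamma$. With $r=R(u,w)\ge1$ we get $L(r\alpha,(u,w))\ge\gamma r$, so $\tilde R(u,w')\ge1$ for all $w'\le w$. As $\mu\to\infty$, the non-null $p$-values tend to zero in probability, so $\Pr(\tilde R\ge1\mid P_I=u)\to1$. Fatou's lemma gives $\Leb(E_I(\gamma))\le\alpha/\gamma$.\qed

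\subsection{Proof of Theorem \ref{T_SUB}}

We prove a slightly more general statement, which is also needed for trees.

\begin{lemma}\label{L_SHEARER}
Fix $J\subseteq W\subseteq[m]$, and let $P$ have independent, possibly degenerate, coordinates. Let $I=J\cup I'$, where $I'$ is an $\eta$-sample of $[m]\setminus W$ independent of $P$. Suppose that $P_W$ is constant. Let $A$ be an event determined by $P$ on which
\[
R\ge r\quad\text{and}\quad|\cR\cap J|+\eta|\cR\setminus W|\ge(\gamma+\epsilon)R,
\]
where $r\ge1$ and $\gamma,\epsilon>0$. Let $\cE$ be an event determined by $(I,P_I)$ that almost surely contains $\{\FDP_I(P)\ge\gamma\}$. Then, with $\tau=2\epsilon^2r$,
\[
\Pr(\cE)\ge\Pr(A)^\eta-(1+\tau)e^{-\tau}.
\]
\end{lemma}

\noindent\emph{Proof.} Assume $\delta=\Pr(A)>0$. Let $Q$ be the law of the coordinates outside $W$, and let $\nu$ be their law given $A$. Then $\KL(\nu\|Q)=\log(1/\delta)$. By the chain rule this equals $\sum_{i\notin W} k_i$, where $k_i$ is the expected divergence from $Q_i$ of the $\nu$-conditional law of $P_i$ given all earlier coordinates. By convexity, conditioning on fewer coordinates cannot increase this expected divergence. The marginals on $I'$ therefore satisfy $\KL(\nu_{I'}\|Q_{I'})\le\sum_{i\in I'}k_i$. Averaging over $I'$ shows that the law of $(I,P_I)$ given $A$ has divergence at most $\eta\log(1/\delta)$ from its unconditional law. This is a form of Shearer's inequality (Chung et al., 1986).

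Given $P$, the variable $|\cR\cap I'|$ is binomial with at most $R$ trials and mean $\eta|\cR\setminus W|$. Hoeffding's inequality gives $\Pr(\cE^c\mid A)\le e^{-\tau}$. Now apply the inequality
\begin{equation}\label{E_GIBBS}
E_{\nu'}(\psi)\le\KL(\nu'\|Q')+\log E_{Q'}(e^{\psi})
\end{equation}
to the conditional and unconditional laws of $(I,P_I)$, with $\psi=-\tau\mathbf 1_{\cE^c}$. It yields
\[
-\tau e^{-\tau}\le\eta\log(1/\delta)+\log\{\Pr(\cE)+e^{-\tau}\}.
\]
Hence $\Pr(\cE)\ge\delta^\eta(1-\tau e^{-\tau})-e^{-\tau}$, which proves the lemma.\qed

\medskip
For the theorem, take $W=J=\emptyset$, $\gamma=\eta-\epsilon$, $A=\{R\ge r\}$ and $\cE=\{P_I\in E_I(\gamma)\}$. By (\ref{E_COMPLETE}), the lemma applies given $\theta$. Average over $\theta$, and use $\Pr(\cE)\le\Pr\{U_I\in E_I(\gamma)\}+\Delta\le\alpha/\gamma+\Delta$.\qed

\subsection{Proof of Lemma \ref{L_BUILD}}

FDR control is immediate. Let $B(\beta,p)=\cR(p)$ for $\beta\ge r_0\alpha$, and $B(\beta,p)=\emptyset$ otherwise. Its GELS procedure is $\cR$. Let $0=v_0<v_1<\dots<v_k$ include all values of $M$, and put
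\[
L_j(\beta,p)=r_0(v_j-v_{j-1})\ind{M(p)\ge v_j,\ \beta\ge r_0\alpha}.
\]
The sum of these functions is $r_0M\ind{\beta\ge r_0\alpha}$, so C1 holds. Condition C2 holds with $c_j=(v_j-v_{j-1})\Pr(M\ge v_j)/\alpha$. Condition C3 holds because the conditioning event is the same for all $\beta\ge r_0\alpha$.\qed

\subsection{Two Lemmas on Trees}

The first lemma is a truncated second moment bound, of a kind familiar from multiplicative cascades (Kahane and Peyri\`ere, 1976; see also Arias-Castro et al., 2008).

\begin{lemma}\label{L_SECOND}
Let $0\le n<h$. Attach variables $Y_i$ to the nodes of depth greater than $n$, and let them be i.i.d.\ under $Q$. Under $\Pr$, let $S$ be a uniform path. Given $S$, let the $Y_i$ be independent, with density $\ell$ relative to their $Q$-law on $S$, and with their $Q$-law off $S$. Let $\Lambda_j(S)$ be the product of $\ell(Y_i)$ over the nodes of $S$ at depths $n+1,\dots,j$. Let $G$ be an event that is independent of the $Y_i$ off $S$, given $S$ and the $Y_i$ on $S$. Then for $1<b<d$ and every event $\cE$ determined by $Y$,
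\[
\Pr(G\cap\cE)\le\Pr(G)Q(\cE)+\omega+\sigma,
\]
where $\omega=\Pr\{\Lambda_j(S)>b^j\text{ for some }n<j\le h\}$ and $\sigma^2=\sum_{j>n}(b/d)^j$.
\end{lemma}

\noindent\emph{Proof.} The function $w_S=\Pr(G\mid S,Y)\in[0,1]$ involves only the $Y_i$ on $S$. The measure $\Pr(G,Y\in\cdot)$ has $Q$-density $Z=d^{-h}\sum_Sw_S\Lambda_h(S)$. Form $Z'$ by multiplying each summand by $\ind{\Lambda_j(S)\le b^j\text{ for all }n<j\le h}$. Then $E_Q(Z-Z')\le\omega$ and $E_Q(Z')\le\Pr(G)$.

Two paths sharing at most $n$ nodes give independent summands. If they share exactly $j>n$ nodes, integrate out the parts that are not shared. The expected product of the two truncated summands is then at most $E_Q[\Lambda_j^2\ind{\Lambda_j\le b^j}]\le b^j$. At most a fraction $d^{-j}$ of ordered pairs share exactly $j$ nodes. Hence $\mathrm{Var}_Q(Z')\le\sigma^2$, and
\[
E_Q(Z\mathbf 1_\cE)\le\omega+E_Q(Z')Q(\cE)+E_Q|Z'-E_Q(Z')|\le\omega+\Pr(G)Q(\cE)+\sigma.\qed
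\]

The \emph{score} of a set of nodes is the sum of $\log f(P_i)$ over the set, with $\infty-\infty=-\infty$.

\begin{lemma}\label{L_LOCATE}
In the model of Section 4, suppose $K(f)>\log d$. Then the maximum of $|S\setminus S'|$, over paths $S'$ whose score is at least that of $S$, is bounded in probability. The same holds if the score omits the depths in one residue class modulo a fixed $k\ge2$ with $(1-1/k)K(f)>\log d$.
\end{lemma}

\noindent\emph{Proof.} Choose $b>\log d$ below $K(f)$, or below $(1-1/k)K(f)$ in the second case. Suppose that $S'$ scores at least as high as $S$ and $|S\setminus S'|=n$. Then either the last $n$ nodes of $S$ score at most $nb$, or the last $n$ nodes of $S'$ score more than $nb$.

Under $f$, the variable $\log f(P_i)$ has integrable negative part and mean $K(f)$, possibly infinite. By the strong law, the probability that the first event occurs for some $n\ge n_0$ tends to zero as $n_0\to\infty$. This is uniform in $h$, since there are at most $k$ patterns of omitted depths when the path is read upward. For the second event, Markov's inequality and a union bound give probability at most $\sum_{n\ge n_0}d^ne^{-nb}$, which also tends to zero.\qed

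\subsection{Proof of Theorem \ref{T_TREE}}

\emph{Proof of part (i).} We may assume $r_h\le h$. Fix $0<\eta<\eta_*$. Scaling down a function admitted in (\ref{E_ETA}) gives $0\le g\le f$ with $\int g=\eta$ and $K(g)<\log d$. Choose $b$ with $e^{K(g)}<b<d$. Let $A=\{T\ge r_h\}$, and suppose that $\Pr(A)\ge\delta+2c$ along a subsequence, where $\delta,c>0$. We show that $\delta^\eta\le\alpha/\eta$. Since $\eta<\eta_*$ is arbitrary and $(\alpha/\eta)^{1/\eta}$ is continuous, this proves (i).

Fix an integer $n$ and $0<\epsilon<\eta/4$, and let $\Gamma$ be the set of nodes of depth at most $n$. Given $(S,P)$, form a random set $I$ by independent choices as follows. No node of $\Gamma$ is included. A node $i\in S\setminus\Gamma$ is included with probability $g(P_i)/f(P_i)$. Every other node is included with probability $\eta$. Put
\[
W=S\cup\Gamma,\quad J=I\cap S,\quad\Theta=(S,P_W,J),\quad\gamma=\eta-4\epsilon,\quad\cE=\{P_I\in E_I(\gamma)\}.
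\]
Let $G$ be the event, determined by $\Theta$, that both of the following hold:
\begin{itemize}
\item $\Pr(A\mid\Theta)\ge\delta$;
\item for every $r_h\le j\le h$, the first $j$ nodes of $S$ include at least $(\eta-\epsilon)j$ members of $J$.
\end{itemize}
The first has probability at least $2c$. Along $S\setminus\Gamma$ the inclusion indicators are i.i.d.\ Bernoulli$(\eta)$, so the second has probability tending to one by the strong law. Hence $\Pr(G)\ge c$ for large $h$ in the subsequence.

We first bound $\Pr(\cE\mid G)$ from below. On $G\cap A$, for large $h$, we have $|\cR\cap J|\ge(\eta-2\epsilon)T$. For a hierarchical procedure, this is because $\cR\cap S$ is an initial segment of $S$. When $r_h/h\to1$, it is because $|\cR\cap J|\ge(\eta-\epsilon)h-(h-r_h)$. Since $R\ge r_h\to\infty$ and $|\Gamma|$ is fixed, it follows that for large $h$
\[
|\cR\cap J|+\eta|\cR\setminus W|\ge(\eta-2\epsilon)R-|\Gamma|\ge(\gamma+\epsilon)R.
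\]
Given $\Theta$, the $p$-values outside $W$ are independent and uniform, and $I\setminus J$ is an independent $\eta$-sample of those nodes. By (\ref{E_COMPLETE}), Lemma \ref{L_SHEARER} applies for almost every value of $\Theta$ in $G$. Thus
\begin{equation}\label{E_LOW}
\Pr(\cE\mid G)\ge\delta^\eta-o(1).
\end{equation}

For the upper bound, define for $i\notin\Gamma$ the variable $Y_i=P_i$ if $i\in I$, and $Y_i=*$ otherwise. Under $Q$, let each $Y_i$ independently be uniform with probability $\eta$, and $*$ otherwise. Conditioning on $I$ and using that the procedure is guarded gives $Q(\cE)\le\alpha/\gamma$. Lemma \ref{L_SECOND} applies with $\ell(*)=1$ and $\ell(u)=g(u)/\eta$. Hence
\begin{equation}\label{E_UP}
\Pr(\cE\mid G)\le\alpha/\gamma+(\omega+\sigma)/c.
\end{equation}

On the true path, the variables $\log\ell(Y_i)$ are i.i.d.\ with mean $K(g)<\log b$. A random walk with steps $\log\ell(Y_i)-\log b$ therefore has an almost surely finite supremum. The quantity $\omega$ is at most the probability that this supremum exceeds $n\log b$. So $\omega$ and $\sigma$ tend to zero as $n\to\infty$, uniformly in $h$. Combine (\ref{E_LOW}) and (\ref{E_UP}), and let $h\to\infty$, then $n\to\infty$, then $\epsilon\to0$. This gives $\delta^\eta\le\alpha/\eta$.

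Taking $r_h=\sqrt h$ shows that guarded hierarchical procedures have power at most $\pi_*+o(1)$. By Lemma \ref{L_GUARD}, so do certified hierarchical ones.

\medskip
\noindent\emph{Proof of part (ii).} By (i) and a diagonal argument, it suffices to construct sequences whose power has limit inferior arbitrarily close to $\pi_*$. Each will satisfy Lemma \ref{L_BUILD}. Let $\eta_0=\min(e\alpha,1)$.

\smallskip
\emph{Case 1: $\eta_*\ge\eta_0$.} Here $\pi_*=e^{-c}$, where $c=1/(e\alpha)$ if $e\alpha\le1$, and $c=\log(1/\alpha)<1$ otherwise. In both cases $xe^{-cx}\le\alpha$ on $[0,1]$. Reject all hypotheses if $\max_ip_i\le e^{-c/m}$, and none otherwise. With $x=|I|/m$, take $M=x\ind{p_i\le e^{-c/m}\text{ for all }i\in I}$. Then $E(M)\le xe^{-cx}\le\alpha$. Since $F(u)\ge u$, the power is at least $e^{-c}$.

\smallskip
In the remaining cases $\eta_*<\eta_0\le1$, so $K(f)>\log d$. Fix $\eta\in(\eta_*,\eta_0)$, and choose $q$ such that $g=\min(f,q)$ has integral $\eta$. By (\ref{E_ETA}), we can choose $b$ with $\log d<b<K(g)$. The function $\xi=\log(q/g)$ is non-decreasing with values in $[0,\infty]$, and it is positive only where $f=g$. Therefore
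\[
\int e^{-\xi}=\eta/q\le1,\qquad\int f\xi=\int g\xi=\eta\log(q/\eta)-K(g).
\]
Say that a path \emph{passes} if the sum of $\xi(p_i)$ along it is at most $h\{\eta\log(q/\eta)-b\}$. Lowering $p$-values preserves passing. By the law of large numbers, the true path passes with probability tending to one.

In any configuration, $E(e^{-\xi(P_i)})\le\eta/q$ for $i\in I$. By Markov's inequality, a path containing at least $\eta h$ true null hypotheses passes with probability at most
\[
e^{h\{\eta\log(q/\eta)-b\}}(\eta/q)^{\eta h}=e^{-bh}.
\]
Let $D_I(p)$ be the indicator that some such path passes. It is non-increasing, and $E(D_I)\le(de^{-b})^h\to0$. Let $\hat S$ be the passing path of highest score, when there is one. By Lemma \ref{L_LOCATE}, in the path model $\hat S$ exists with probability tending to one, and $|\hat S\cap S|/h\to1$ in probability.

\smallskip
\emph{Case 2: $\eta_*<\alpha$.} Take $\eta<\alpha$, and reject $\hat S$ if some path passes. Lemma \ref{L_BUILD} applies for large $h$ with $M=\eta+D_I$, and the power tends to one.

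\smallskip
\emph{Case 3: $\alpha\le\eta_*<\eta_0$.} Put
\[
\zeta=\frac{1-\log(\eta/\alpha)}{\eta}>0,\qquad a_0=\frac{\log(\eta/\alpha)}{\eta\zeta}>0.
\]
For every $x\ge0$,
\begin{equation}\label{E_PAD}
(\eta+x)e^{-\zeta x}\le e^{\zeta\eta-1}/\zeta=\alpha(1+a_0).
\end{equation}
Fix $a>a_0$, let $v=\lceil ah\rceil$, and let $C$ be the first $v$ nodes in breadth-first order. If some path passes and $p_i\le e^{-\zeta/h}$ for all $i\in C$, reject $\hat S$ together with the first $v$ nodes outside $\hat S$ in that order. Otherwise reject nothing.

The procedure is hierarchical, and $R\in\{0,h+v\}$ is non-increasing. The number of rejected nodes outside $\hat S\cup C$ is $|\hat S\cap C|\le1+\log_2v$. Hence $\FDP_I\le M$, where
\[
M=\frac{\eta h+|I\cap C|+1+\log_2v}{h+v}\,\ind{p_i\le e^{-\zeta/h}\text{ for all }i\in I\cap C}+D_I.
\]
By (\ref{E_PAD}) with $x=|I\cap C|/h$, we have $E(M)\le\alpha(1+a_0)/(1+a)+o(1)$, which is at most $\alpha$ for large $h$. Since $F(u)\ge u$, the power is at least $e^{-\zeta a}-o(1)$. As $a\downarrow a_0$, $e^{-\zeta a}$ tends to $(\alpha/\eta)^{1/\eta}$, and as $\eta\downarrow\eta_*$ this tends to $\pi_*$.\qed

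\subsection{Proof of Theorem \ref{T_FREE}}

Suppose $K(f)>\log d$ and $f(1-)<\alpha$. We select a path using some depths, and check its proportion of true null hypotheses on the other depths by counting large $p$-values, as in Storey et al. (2004). Choose $a$, $a'$, $u<1$, $b$ and $k\ge2$ with
\[
f(1-)<a<a'<\alpha,\qquad1-F(u)<b<a(1-u),\qquad(1-1/k)K(f)>\log d.
\]
For each residue class $j$ modulo $k$, let $\hat S_j$ be the path of highest score when the depths in class $j$ are omitted. Let $C_j$ be the nodes of $\hat S_j$ at the omitted depths. Say that class $j$ passes if at most $b|C_j|$ of the $p$-values in $C_j$ exceed $u$. Reject $\bigcap_j\hat S_j$ if all classes pass and this intersection has at least $(a/a')h$ nodes. Otherwise reject nothing. This procedure is hierarchical.

Consider any configuration, and condition on the $p$-values at depths outside class $j$. Then $C_j$ is fixed. If $|C_j\cap I|\ge a|C_j|$, Hoeffding's inequality shows that class $j$ passes with probability at most $\exp[-2\{a(1-u)-b\}^2\lfloor h/k\rfloor]$. Thus, outside an event of probability $o(1)$, any nonempty rejection set contains at most $\sum_j|C_j\cap I|\le ah$ true null hypotheses. The FDR is therefore at most $a'+o(1)$.

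In the path model, Lemma \ref{L_LOCATE} shows that each $|S\setminus\hat S_j|$ is bounded in probability. The fraction of $p$-values in $C_j$ exceeding $u$ then tends to $1-F(u)<b$ in probability, and the power tends to one.

Now suppose $K(f)<\log d$, and choose $\epsilon>0$ and $b$ with $K(f)<b<(1-\epsilon)\log d$. Fix $C$ with $1-1/C>\alpha$. The likelihood ratio $\prod_{i\in S}f(P_i)$ is at most $e^{bh}$ with probability tending to one. Changing measure to independent uniform $p$-values, independent of $S$, gives
\[
\Pr\{R\le Ch,\ \cR\cap S\text{ has a node of depth}\ge(1-\epsilon)h\}\le o(1)+e^{bh}\,Ch\,d^{-(1-\epsilon)h}\to0.
\]
If the power tended to one, we would therefore have $R>Ch$ with probability tending to one. The FDR would then be at least $1-1/C-o(1)$, which exceeds $\alpha$ for large $h$.\qed

\subsection{Proof of Corollary \ref{C_NORMAL}}

In terms of $x=\Phi^{-1}(1-p)$, we have $f=e^{\mu x-\mu^2/2}$. Hence $K(f)=\mu^2/2$ and $f(1-)=0$, and (i) follows from Theorem \ref{T_FREE}.

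The functions $g=\eta f$ and $g=f\ind{x\le\mu+\Phi^{-1}(\eta)}$ both have integral $\eta$. For the second, the mean of $x$ under $g/\eta$ is $\mu-\kappa_\eta$. Their values of $K$ are therefore $\eta\mu^2/2$ and $\eta\{\mu^2/2-\kappa_\eta\mu+\log(1/\eta)\}$. This proves the first claim of (ii). By continuity in $\eta$, strict inequality at $\eta=\alpha$ gives $\eta_*>\alpha$.

For (iii), let $0\le g\le f$ have integral $\alpha$. The mean of $x$ under $g/\alpha$ is smallest when $g$ is the lower tail above, so it is at least $\mu-\kappa_\alpha>0$. Applying (\ref{E_GIBBS}) with $\psi=(\mu-\kappa_\alpha)x$ gives $K(g)\ge\alpha(\mu-\kappa_\alpha)^2/2\ge\log d$. If $\eta_*>\alpha$, scaling would give such a $g$ with $K(g)<\log d$. Hence $\eta_*\le\alpha$.\qed

\subsection{Proof of Proposition \ref{P_MONO}}

Fix a depth $j$, and let $p^{(j)}$ agree with $p$ at depth $j$ and be zero elsewhere. For a node $i$ at depth $j$, let $A_i$ be the event that $i\in B(r\alpha,P^{(j)})$ for some integer $1\le r\le h^2$. By monotonicity, $A_i$ contains $\{i\in\cR,\ R\le h^2\}$. Let $q_i$ be the probability of $A_i$ when the $p$-values at depth $j$ are independent and uniform. Apply PFER control in the configuration in which these are the null $p$-values and all others are zero. It gives $\sum_iq_i\le\sum_{r\le h^2}r\alpha\le h^4$.

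Given $i\in S$, the $p$-values at depth $j$ have joint density $f(p_i)$. Since $f$ is non-increasing, $\Pr(A_i\mid i\in S)\le F(q_i)$. By concavity of $F$,
\[
E(T\ind{R\le h^2})\le\sum_{j=1}^hF\big(\min\{1,h^4d^{-j}\}\big)=o(h),
\]
because the terms with $j\ge\sqrt h$ tend to zero uniformly. Finally, when $R>h^2$ the false discovery proportion is at least $1-1/h$. So FDR control gives $\Pr(R>h^2)\le\alpha+o(1)$.\qed

\subsection{Proof of Theorem \ref{T_DAG}}

Let $\hat S$ recover $\mathcal S$ at mean $\mu$. Choose positive $\delta\to0$ with $\max_SE_S|\hat S\triangle S|\le\delta^2s$. Let $\mathcal N\subseteq\mathcal S$ be a maximal family whose pairwise symmetric differences have size greater than $2\delta s$. When $S\in\mathcal N$, the member of $\mathcal N$ nearest to $\hat S$ equals $S$ with probability at least $1-\delta$. Each of these laws has divergence $s\mu^2/2$ from the global null. Fano's inequality gives
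\begin{equation}\label{E_FANO}
(1-\delta)\log|\mathcal N|\le s\mu^2/2+\log2.
\end{equation}

Put $\mu'=\sqrt c\,\mu$ and $x=\mu'-\sqrt{\mu'}$. Choose $0<\epsilon<\eta<\alpha$ with $(\eta-\epsilon)c>1$. Say that $N\in\mathcal N$ passes if at most $\epsilon s$ of the values $X_i=\Phi^{-1}(1-p_i)$, $i\in N$, are below $x$. In any configuration, a set with at least $\eta s$ true null hypotheses can pass only if at least $(\eta-\epsilon)s$ of them have $X_i\ge x$. This has probability at most $2^s\exp\{-(\eta-\epsilon)sx^2/2\}$. Let $D_I$ be the indicator that some such member of $\mathcal N$ passes. Since $\mu\to\infty$ and $x^2\sim c\mu^2$, (\ref{E_FANO}) gives $E(D_I)\to0$. By Lemma \ref{L_BUILD} with $M=\eta+D_I$, any procedure that rejects one passing set if there is one, and nothing otherwise, is eventually certified and controls the FDR. It is also hierarchical.

It remains to choose among the passing sets. Let $X$ follow the model with mean $\mu'$, and let $Z$ be an independent standard normal vector. Then $X'=X/\sqrt c+\sqrt{1-1/c}\,Z$ follows the model with mean $\mu$. Define the nonrandomized estimate
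\[
\tilde S=\big\{i:\Pr(i\in\hat S(X')\mid X)>1/2\big\}.
\]
Comparing errors one coordinate at a time gives $E|\tilde S\triangle S|\le2E|\hat S(X')\triangle S|\le2\delta^2s$. We reject the passing set nearest to $\tilde S$.

By maximality of $\mathcal N$, some $N_S\in\mathcal N$ has $|N_S\triangle S|\le2\delta s$. By Markov's inequality, $N_S$ fails to pass with probability at most $\{2\delta+\Phi(-\sqrt{\mu'})\}/\epsilon\to0$. When it passes, the triangle inequality gives $|\cR\triangle S|\le2\delta s+2|\tilde S\triangle S|$. In all cases $|\cR\triangle S|\le2s$. Hence $\cR$ recovers $\mathcal S$ at mean $\mu'$.\qed

\subsection{Proof of Theorem \ref{T_WIDE}}

\emph{Proof of part (i).} Choose $\alpha<\gamma<\eta<1$ and $a$ with $\eta\rho<a<1$. Let $n=h-\lfloor\eta h\rfloor$, and let $I$ be the set of all nodes of depth greater than $n$. This set contains all descendants of its members. Take $S$ to be a uniform path. If the procedure recovers $\mathcal S$, then $\FDP_I(P)\to\eta$ in probability. By (\ref{E_COMPLETE}), the event $\cE=\{P_I\in E_I(\gamma)\}$ then has probability tending to one.

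Apply Lemma \ref{L_SECOND} with $Y_i=P_i$, $Q=\Leb$, $\ell=f$, $b=d^a$ and $G$ the whole space. On the true path, $\log\Lambda_j(S)$ is normal with mean $(j-n)\rho\log d$ and variance $2(j-n)\rho\log d$. Since $j-n\le\eta j$ for $j\le h$, the normal tail bound gives
\[
\omega\le\sum_{j>n}d^{-j(a-\eta\rho)^2/(4\rho)},\qquad\sigma^2=\sum_{j>n}d^{-(1-a)j}.
\]
Both tend to zero, uniformly in $d\ge2$, because $n\to\infty$. Hence $\Pr(\cE)\le\alpha/\gamma+o(1)$, a contradiction.

\medskip
\noindent\emph{Proof of part (ii).} Call a node tested if all its ancestors are rejected. At most $d(R+1)$ nodes are tested. Let $R^{(i)}$ be the number of rejections when $P_i$ is replaced by zero. Neither $R^{(i)}$ nor the event that $i$ is tested depends on $P_i$. Moreover, $R^{(i)}=R$ if $i$ is rejected, and $R^{(i)}\ge R\vee1$ if $i$ is tested. By independence,
\[
\mathrm{FDR}\le t\sum_{i\in I}E\left(\frac{\ind{i\text{ is tested}}}{R^{(i)}\vee1}\right)\le t\,E\left(\frac{d(R+1)}{R\vee1}\right)\le2dt.
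\]

Now let $\rho>1$ and $\log h=o(\log d)$, so that $d\to\infty$, and take $t=\alpha/(2d\log d)$. The probability that some $p$-value on $S$ exceeds $t$ is at most
\[
h\,\Phi\big(\sqrt{2\log(1/t)}-\mu\big)\le h\,d^{-(\sqrt\rho-1)^2+o(1)}\to0.
\]
The expected number of rejections off $S$ is at most $h\sum_{k\ge1}(dt)^k=o(h)$. Hence the procedure recovers $\mathcal S$.

Finally, given $0<c<1/\alpha$, choose $\rho>1$ with $c\rho<1/\alpha$, and take $d=2^h$. By (ii), $\mathcal S$ can be recovered at mean $\mu$, and $\mu\to\infty$. By (i) and Lemma \ref{L_GUARD}, no certified procedure recovers it at mean $\sqrt c\,\mu$.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 1726--1757.
\item Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. \emph{Electron. J. Stat.} 11, 1983--2001.
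\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
\item Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2, 963--992.
\item Bogomolov, M. and Nandi, S. (2025). Leveraging the group structure of hypotheses for more powerful multiple testing with FDR control for the filtered rejection set. arXiv:2509.15444.
\item Bowers, J., Kim, D. and Chen, N. (2026). Detecting where effects occur by testing hypotheses in order. arXiv:2602.21068.
\item Chung, F. R. K., Graham, R. L., Frankl, P. and Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory A} 43, 23--37.
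\item Dwork, C., Su, W. J. and Zhang, L. (2021). Differentially private false discovery rate control. \emph{J. Privacy and Confidentiality} 11(2).
\item Guo, W., Lynch, G. and Romano, J. P. (2018). A new approach for large scale multiple testing with application to FDR control for graphically structured hypotheses. arXiv:1812.00258.
\item Kahane, J.-P. and Peyri\`ere, J. (1976). Sur certaines martingales de Benoit Mandelbrot. \emph{Adv. Math.} 22, 131--145.
\item Katsevich, E., Sabatti, C. and Bogomolov, M. (2023). Filtering the rejection set while preserving false discovery rate control. \emph{J. Amer. Statist. Assoc.} 118, 165--176.
\item Lynch, G. and Guo, W. (2016). On procedures controlling the FDR for testing hierarchically ordered hypotheses. arXiv:1612.04467.
\item Rabinovich, M., Jordan, M. I. and Wainwright, M. J. (2020). Lower bounds in multiple testing: a framework based on derandomized proxies. arXiv:2005.03725.
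\item Ramdas, A., Chen, J., Wainwright, M. J. and Jordan, M. I. (2019). A sequential algorithm for false discovery rate control on directed acyclic graphs. \emph{Biometrika} 106, 69--86.
\item Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.
\item Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.
\item Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.
\item Yekutieli, D. (2008). Hierarchical false discovery rate-controlling methodology. \emph{J. Amer. Statist. Assoc.} 103, 309--316.
\end{list}

\end{document}
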